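\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{\textbf{A rate--loss limit for quantum enigma machines}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum data locking asks only for secrecy against the outcome of a measurement, and it has been proposed as a way around the low rates of quantum key distribution on lossy links. We show that it can beat the repeaterless bound $-\ln(1-\eta)$ of a pure-loss bosonic channel of transmissivity $\eta$, but by no more than a factor of two. The setting is weak locking, in which the eavesdropper holds the lost light, with free public discussion, a sublinear secret key and no energy constraint. The upper bound covers arbitrary adaptive, non-Gaussian protocols and is a strong converse. It requires only that the eavesdropper heterodyne each lost mode on arrival. Hence no assumption about her quantum memory can remove the linear decay of the net key rate with $\eta$. In the other direction, entangled light and classical feedback give a locking rate above the repeaterless bound at every $\eta$, and $3/2$ times that bound in the high-loss limit. With coherent-state encodings, the optimal ratio in this limit is exactly one. Combined with an entanglement bound, these results determine the feedback-assisted weak locking capacity to within a factor of $1.39$ for all $\eta$. The main tool is a sharp, dimension-free weighted inequality for the coherent-state projection.
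\end{abstract}

\section{Introduction}

Optical loss limits the rate at which a secret can be shared. Takeoka, Guha and Wilde showed that the secret key rate of a repeaterless link is at most of the order of its transmissivity $\eta$ \cite{TGW}. Pirandola, Laurenza, Ottaviani and Banchi identified the capacity as
\[
P(\eta)=-\ln(1-\eta)
\]
nats per mode \cite{PLOB}. The strong converse \cite{WTB} and, very recently, the energy-constrained capacity \cite{Falco,Pirandola} are also known. These results use the standard security criterion, under which the eavesdropper may keep her quantum systems indefinitely.

Quantum data locking \cite{DHLST,FHS} uses a weaker criterion: the outcome of any measurement by the eavesdropper should be nearly independent of the message. This criterion is not composable in general \cite{KRBM}, but it allows a very short key to protect a long message. Lloyd proposed optical devices based on this effect and called them quantum enigma machines \cite{Lloyd}. Guha \emph{et al.} then defined the locking capacities of a quantum channel \cite{Guha}. They raised the possibility that enigma machines could overcome the rate limitations of key distribution. They also left open the locking capacity with classical feedback, which is the relevant quantity on a long link.

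There were reasons to expect a large gain. Winter found finite-dimensional channels whose weak locking capacity exceeds their private capacity by an arbitrarily large factor \cite{Winter}. Lupo and Lloyd obtained high key rates from locking when the eavesdropper's memory has a finite lifetime \cite{LL14}. In that model they reported more than one bit per optical mode at \emph{every} transmissivity, and they asked whether a distance-independent rate is also possible against bounded quantum storage \cite{LL15}.

The known linear bounds do not apply to an eavesdropper who must measure. The available general converse for this case uses entanglement of formation \cite{CEHHOR}. For the pure-loss channel it gives the entanglement cost \cite{Wilde}, which is of order $\eta\ln(1/\eta)$ and so leaves room for an unbounded advantage. Bounds of order $\eta$ in terms of Gaussian entanglement measures are known when the honest parties are restricted to Gaussian states and operations \cite{LMA}. That restriction excludes the photon counting and collective measurements on which enigma machines rely.

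This paper shows that the advantage exists and is bounded by a constant. The linear rate--loss law turns out not to depend on the eavesdropper having any quantum memory.

\section{Summary of results}

Let $L_W^{\leftarrow}(\eta)$ be the weak locking capacity of the pure-loss channel with free public feedback, and let $L_W^{\leftrightarrow}(\eta)$ be the capacity with free two-way public discussion. Section~\ref{sec:def} gives the definitions. In both cases the quantum channel runs from Alice to Bob, the secret key is sublinear, and the input energy is unconstrained. We prove that for $0<\eta<1$,
\begin{equation}\label{eq:main}
P(\eta)\;<\;\ell(\eta)\;\le\; L_W^{\leftarrow}(\eta)\;\le\; L_W^{\leftrightarrow}(\eta)\;\le\;2P(\eta),
\end{equation}
where
\begin{equation}\label{eq:ell}
\ell(\eta)=1+\frac{1-2\eta}{\eta}\ln(1-\eta)=\sum_{k\ge1}\frac{k+2}{k+1}\,\frac{\eta^k}{k}=\frac32\eta+O(\eta^2).
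\end{equation}

The main result is the last inequality in \eqref{eq:main}, proved in Section~\ref{sec:upper}. We obtain it from a single attack. Eve heterodynes her modes, adds Gaussian noise to the result, and calculates what Bob would have decoded from the corresponding coherent state. The bound holds at finite blocklength and for a pre-shared key of any length, provided that this length is subtracted from the output. It therefore applies to every bounded-storage, noisy-storage or finite-lifetime model that permits heterodyne detection and unrestricted classical processing. This answers the question of \cite{LL15} in the negative, and it shows that the reverse-reconciliation rate reported there cannot hold for $\eta<1/2$. We also give bounds for thermal noise and for an eavesdropper with inefficient detectors.

Section~\ref{sec:coh} treats coherent-state encodings. The upper bound for these in \cite{Guha} is one nat per mode when $\eta\le1/2$, without feedback and without an energy constraint. We prove the bound $\eta/(1-\eta)$, even with two-way discussion.

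Section~\ref{sec:lower} proves the lower bounds. The rate $\ell(\eta)$ is achieved with two-mode squeezed light, and the rate $P(\eta)$ with coherent states and heterodyne detection. Both protocols resist an arbitrary collective measurement made after all the public discussion. Thus coherent-state enigma machines meet the repeaterless bound at high loss to first order, and exceeding it by a fixed factor there requires nonclassical light.

We do not determine the exact high-loss constant for general protocols, which lies between $3/2$ and $2$.

\section{Notation}

Logarithms are natural and rates are in nats per mode. We put
\[
\xi=\frac{\eta}{1-\eta},\qquad g(x)=(x+1)\ln(x+1)-x\ln x .
\]
For $z\in\C^n$, let $D(z)$ be the displacement operator and $\ket z=D(z)\ket0$ the coherent state. With $d\mu(z)=d^{2n}z/\pi^n$ we have $\int\ket z\bra z\,d\mu(z)=I$, and this resolution of the identity is heterodyne detection. The overlaps are
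\[
\langle z|w\rangle=\exp\bigl(-\tfrac12|z-w|^2+i\operatorname{Im}(\bar z\cdot w)\bigr).
\]
They form the kernel of an orthogonal projection on $L^2(\C^n,\mu)$,
\[
(\Pi u)(z)=\int\langle z|w\rangle\,u(w)\,d\mu(w).
\]
We write $G_s$ for a random vector in $\C^n$ with density $s^{-n}e^{-|z|^2/s}$ with respect to $\mu$, so that $\E|G_s|^2=sn$. The relative entropy between two such Gaussian laws is
\begin{equation}\label{eq:KL}
D(w+G_s\,\|\,z+G_1)=|z-w|^2+n(s-1-\ln s).
\end{equation}
The total photon number is $\hat N$. The product thermal state with $\nu$ photons per mode, displaced by $x$, is $\tau_\nu(x)$. The $n$-fold pure-loss channel has the isometric extension $V\ket\alpha=\ket{\sqrt\eta\,\alpha}_{B^n}\ket{\sqrt{1-\eta}\,\alpha}_{E^n}$.

\section{Locking with classical feedback}\label{sec:def}

\begin{definition}[Assisted protocol]
Alice and Bob begin with a shared secret key $K\in\cK$. Conditioned on $K$, their laboratories are in a product state. They use the channel $n$ times from Alice to Bob. Before, between and after these uses, they perform arbitrary local quantum operations and exchange public messages, in finitely many rounds and over countable alphabets. The public transcript is $T$. At the end Alice holds $M$ and Bob holds $\hat M$, both in a finite set $\cM$. Eve holds $T$ and the environment $E^n$.
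\end{definition}

This definition includes key generation and key recycling as well as message transmission.

\begin{definition}[Assisted weak locking capacity]
An assisted protocol is an $(\varepsilon,\delta)$ weak locking protocol if $M$ is a uniform message given to Alice at the start, $\Pr\{\hat M\ne M\}\le\varepsilon$, and the outcome $Y$ of every measurement on $TE^n$ satisfies
\[
\tfrac12\|p_{MY}-p_M\times p_Y\|_1\le\delta .
\]
The capacity $L_W^{\leftrightarrow}$ is the supremum of $\liminf\frac1n\ln|\cM|$ over sequences of such protocols with $\varepsilon,\delta\to0$ and $\ln|\cK|=o(n)$. The capacity $L_W^{\leftarrow}$ is defined in the same way, with public messages only from Bob to Alice.
\end{definition}

We use Winter's averaged form of the security criterion \cite{Winter}. The criterion in \cite{Guha} constrains every outcome separately and is more demanding, so our upper bounds hold for it too. The lower bounds are for the averaged form. Total variation distance is a supremum over finite partitions, so it makes no difference whether $Y$ may take infinitely many values.

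Adaptivity is handled by the following product form, which is the usual rectangle property of interactive protocols.

\begin{lemma}\label{lem:product}
Fix the value of the key. There are positive trace-class operators $A_{m,t}$ on $A^n$ and positive bounded operators $B_{m,t}$ on $B^n$ with the following property. If the protocol is run over any single-mode channel $\mathcal N$, then
\[
\Pr\{M=m,\hat M=m',T=t\}=\Tr\bigl[B_{m',t}\,\mathcal N^{\otimes n}(A_{m,t})\bigr].
\]
The same formula holds for an instrument whose outcome Alice and Bob do not see. In particular, with $B_t=\sum_mB_{m,t}$,
\begin{equation}\label{eq:norm}
\sum_{m,t}\Tr\bigl[B_t\,\mathcal N^{\otimes n}(A_{m,t})\bigr]=1\qquad\text{for every channel }\mathcal N .
\end{equation}
\end{lemma}

\begin{proof}
Once $t$ and the outputs are fixed, each party applies a fixed sequence of completely positive maps. Alice's maps commute with Bob's, so we may perform all of hers first. She receives no quantum system, and her maps compose to an unnormalized state $A_{m,t}$. Bob emits no quantum system, and his maps compose to an effect $B_{m',t}$.
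\end{proof}

Throughout, $Z\in\C^n$ denotes the result of heterodyning $E^n$. For comparison we first record the entanglement bound. It combines known ideas \cite{CEHHOR,Wilde,Hofmann}, and we include the short argument.

\begin{proposition}\label{prop:EF}
$L_W^{\leftrightarrow}(\eta)\le g(\xi)$.
\end{proposition}

\begin{proof}
One channel use followed by Eve's heterodyne detection has Kraus operators equal, up to phases, to
\[
D(\sqrt\xi\,z)\,\eta^{\hat N/2}\,D\bigl(-z/\sqrt{1-\eta}\bigr),
\]
as one checks on coherent states. These are also the Kraus operators of continuous-variable teleportation with gain $\sqrt\eta$ through the state $\sqrt{1-\eta}\sum_k\eta^{k/2}\ket k\ket k$, where $z$ is the rescaled Bell outcome. This state has entanglement entropy $g(\xi)$.

Thus $(M,\hat M,T,Z)$ can be generated from $n$ copies of this pure state, with public transcript $(T,Z)$. Purify all local operations. The final state conditioned on $(T,Z,K)$ is pure, and its expected entanglement entropy is at most $ng(\xi)$. The Holevo bound gives $I(M;\hat M|TZK)\le ng(\xi)$, and so
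\[
H(M|TZ)\le ng(\xi)+H(M|\hat M)+\ln|\cK| .
\]
Fano's inequality and continuity of conditional entropy complete the proof.
\end{proof}

Since $g(\xi)\sim\eta\ln(1/\eta)$ as $\eta\to0$, this argument cannot give a linear law. It treats $Z$ as public. To do better, we must use the fact that Alice and Bob never learn $Z$.

\section{Upper bound for arbitrary protocols}\label{sec:upper}

We compare the true channel with a measure-and-prepare channel in which Bob receives a coherent state labelled by $w\in\C^n$. The amplitudes of the true process are obtained from those of the comparison process by applying $\Pi$. Lemma~\ref{lem:weight} shows that $\Pi$ is local in phase space, with no loss in the dimension. Lemma~\ref{lem:slow} shows that Bob's statistics change slowly with $w$. Together they imply that $Z$ is close enough to $w$ for Eve to imitate Bob.

\subsection{A weighted inequality for the coherent-state projection}

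\begin{lemma}\label{lem:weight}
Let $a:\C^n\to(0,\infty)$ and $b:\C^n\to(0,\infty]$ be measurable, and suppose that
\begin{equation}\label{eq:ab}
a(z)\,e^{-|z-w|^2}\le b(w)\qquad\text{for all }z,w .
\end{equation}
Then every $u\in L^2(\C^n,\mu)$ satisfies
\[
\int a\,|\Pi u|^2\,d\mu\le\int b\,|u|^2\,d\mu ,
\]
with the convention $\infty\cdot0=0$.
\end{lemma}

Taking absolute values inside the integral that defines $\Pi$ would cost a factor exponential in $n$, which would hide an effect of size $e^{O(\eta n)}$. We instead use an analytic family of operators, as in Stein interpolation \cite{Stein} and in the Phragm\'en--Lindel\"of approach to heat kernel estimates of Coulhon and Sikora \cite{CS}. The hypothesis \eqref{eq:ab} has the form of Maurey's property $(\tau)$ \cite{Maurey}.

\begin{proof}
For $\zeta\in\C$ define the kernel
\[
\mathsf K_\zeta(z,w)=\Bigl(\frac{1+\zeta}{2}\Bigr)^{n}\exp\Bigl(-\frac\zeta2|z-w|^2+i\operatorname{Im}(\bar z\cdot w)\Bigr).
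\]
Then $\mathsf K_1$ is the kernel of $\Pi$. We claim that $\mathsf K_\zeta$ defines a contraction on $L^2$ when $\operatorname{Re}\zeta>0$.

By taking tensor products it suffices to treat $n=1$. For Fock states $\ket k$, the relations $\int D(z)\ket k\bra lD(z)^\dagger d\mu(z)=\delta_{kl}I$ show that the maps $\psi\mapsto\bra kD(z)^\dagger\ket\psi$ are isometries into $L^2$ with mutually orthogonal ranges. The projection $\Pi_k$ onto the $k$th range has kernel
\[
\bra kD(z)^\dagger D(w)\ket k=\langle z|w\rangle L_k(|z-w|^2),
\]
where $L_k$ is the Laguerre polynomial. Put $r=(\zeta-1)/(\zeta+1)$, so that $|r|<1$. The generating function $\sum_kr^kL_k(x)=(1-r)^{-1}e^{-xr/(1-r)}$ shows that $\mathsf K_\zeta$ is the kernel of $\sum_kr^k\Pi_k$. This proves the claim.

Now let $f$ and $h$ be bounded functions with bounded support. Assume that $a$ and $1/a$ are bounded where $h\neq0$, and that $b$ and $1/b$ are bounded where $f\neq0$. The function
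\[
F(\zeta)=\iint\overline{h(z)}\,a(z)^{\zeta/2}\,\mathsf K_\zeta(z,w)\,b(w)^{-\zeta/2}f(w)\,d\mu(w)\,d\mu(z)
\]
is entire. By \eqref{eq:ab}, for $\operatorname{Re}\zeta\ge0$,
\[
|F(\zeta)|\le\Bigl|\frac{1+\zeta}2\Bigr|^n\|h\|_1\|f\|_1 .
\]
By the claim, $|F(\zeta)|\le\|a^{\zeta/2}h\|_2\|b^{-\zeta/2}f\|_2$ for $\operatorname{Re}\zeta>0$. Letting $\operatorname{Re}\zeta\downarrow0$ gives $|F|\le\|h\|_2\|f\|_2$ on the imaginary axis. Since $F$ grows at most polynomially in the right half-plane, the Phragm\'en--Lindel\"of principle gives the same bound throughout that half-plane. At $\zeta=1$, taking the supremum over $h$, we obtain
\[
\|a^{1/2}\,\Pi\, b^{-1/2}f\|_2\le\|f\|_2 .
\]

Finally, suppose that $\int b|u|^2d\mu<\infty$. Let $u_j$ be the restriction of $u$ to the set where $|w|\le j$, $|u(w)|\le j$ and $1/j\le b(w)\le j$. The last inequality applies to $f=b^{1/2}u_j$. Since $u_j\to u$ in $L^2$, we have $\Pi u_j\to\Pi u$ pointwise, and Fatou's lemma finishes the proof.
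\end{proof}

\subsection{Bob's response to coherent states}

Fix the value of the key and define
\[
q_{m,t}(w)=\bra{\sqrt\xi\,w}B_{m,t}\ket{\sqrt\xi\,w},\qquad q_t(w)=\sum_mq_{m,t}(w).
\]
The scaling is chosen so that Bob receives $\ket{\sqrt\xi\,w}$ when Eve receives $\ket w$. Transcripts with $B_t=0$ never occur and will be ignored.

Write $B_{m,t}=\sum_j\ket{\phi_j}\bra{\phi_j}$. Then $e^{\xi|w|^2}q_{m,t}(w)$ is a locally uniformly convergent sum of squared moduli of entire functions. If $B_{m,t}\ne0$, this sum is positive almost everywhere and its logarithm is plurisubharmonic. The sub-mean-value property, together with $\E|w+G_s|^2=|w|^2+sn$, gives
\begin{equation}\label{eq:sub}
\E\ln q_{m,t}(w+G_s)\ge\ln q_{m,t}(w)-\xi sn .
\end{equation}

Eve's estimate of the message is the probability distribution
\begin{equation}\label{eq:pi}
\pi(m|t,z)=\E\,\frac{q_{m,t}(z+G_1)}{q_t(z+G_1)} .
\end{equation}
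It uses only Bob's part of the protocol. We also put $\tilde q_t(w)=\E\,q_t(w+G_{1-\eta})$.

\begin{lemma}\label{lem:slow}
For all $m,t,z,w$,
\[
q_{m,t}(w)\,e^{-|z-w|^2}\le(1-\eta)^{-n}\,\pi(m|t,z)\,\tilde q_t(w).
\]
\end{lemma}

\begin{proof}
We may assume that $q_{m,t}(w)>0$. Let $W=w+G_{1-\eta}$ and $r=q_{m,t}/q_t$. Then
\begin{align*}
\ln q_{m,t}(w)&\le\eta n+\E\ln r(W)+\E\ln q_t(W)\\
&\le\eta n+\ln\pi(m|t,z)+D(W\|z+G_1)+\ln\tilde q_t(w)\\
&=\ln\pi(m|t,z)+\ln\tilde q_t(w)+|z-w|^2-n\ln(1-\eta).
\end{align*}
The first line is \eqref{eq:sub}, since $\xi(1-\eta)=\eta$. The second line applies the variational inequality $\E_P\ln r\le\ln\E_Qr+D(P\|Q)$ to the middle term and Jensen's inequality to the last term. The third line is \eqref{eq:KL}.
\end{proof}

\subsection{The heterodyne attack}

\begin{theorem}\label{thm:guess}
For every assisted protocol that uses the pure-loss channel $n$ times, there is a conditional probability distribution $\pi(m|t,z)$ such that
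\begin{equation}\label{eq:guess}
\E\Bigl[\frac{\mathbf 1\{M=\hat M\}}{\pi(M|T,Z)}\Bigr]\le\frac{|\cK|}{(1-\eta)^{2n}} .
\end{equation}
\end{theorem}

\begin{proof}
First fix the key and take $\pi$ from \eqref{eq:pi}. Fix $m,t$ with $B_{m,t}\neq0$, since other pairs contribute nothing. Write $A_{m,t}=\sum_i\ket{\psi_i}\bra{\psi_i}$ and $B_{m,t}=\sum_j\ket{\phi_j}\bra{\phi_j}$. Expanding $\psi_i$ in coherent states $\ket\alpha$ and substituting $w=\sqrt{1-\eta}\,\alpha$ gives
\[
(\bra{\phi_j}\otimes\bra z)V\ket{\psi_i}=(1-\eta)^{-n/2}(\Pi u_{ij})(z),
\]
where
\[
u_{ij}(w)=(1-\eta)^{-n/2}\,\bigl\langle\phi_j\big|\sqrt\xi\,w\bigr\rangle\,\bigl\langle w/\sqrt{1-\eta}\,\big|\psi_i\bigr\rangle .
\]
By Lemma~\ref{lem:product}, the density of the event $\{M=\hat M=m,\,T=t,\,Z=z\}$ is therefore
\[
p(m,m,t,z)=(1-\eta)^{-n}\sum_{i,j}|\Pi u_{ij}(z)|^2 .
\]
Moreover $\sum_{i,j}|u_{ij}|^2=Q_{m,t}\,q_{m,t}$, where
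\[
Q_{m,t}(w)=(1-\eta)^{-n}\bigl\langle w/\sqrt{1-\eta}\,\big|A_{m,t}\big|w/\sqrt{1-\eta}\bigr\rangle .
\]

By Lemma~\ref{lem:slow}, the weights
\[
a(z)=\frac1{\pi(m|t,z)},\qquad b(w)=(1-\eta)^{-n}\frac{\tilde q_t(w)}{q_{m,t}(w)}
\]
satisfy \eqref{eq:ab}. Applying Lemma~\ref{lem:weight} to each $u_{ij}$ and summing, we find
\[
\int\frac{p(m,m,t,z)}{\pi(m|t,z)}\,d\mu(z)\le(1-\eta)^{-2n}\int Q_{m,t}(w)\,\tilde q_t(w)\,d\mu(w).
\]
The last integral equals $\Tr[B_t\,\mathcal N^{\otimes n}(A_{m,t})]$ for the following channel $\mathcal N$: heterodyne the input to obtain $\alpha$, put $w=\sqrt{1-\eta}\,\alpha$, and prepare the coherent state of amplitude $\sqrt\xi\,(w+G_{1-\eta})$. By \eqref{eq:norm}, these integrals sum to at most one. This proves \eqref{eq:guess} for a fixed key, without the factor $|\cK|$.

In general, let $\pi_k$ be the distribution constructed for the key value $k$, and put $\pi=|\cK|^{-1}\sum_k\pi_k$. Then $1/\pi\le|\cK|/\pi_k$ for every $k$, and averaging over the key gives \eqref{eq:guess}.
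\end{proof}

\begin{theorem}[Rate--loss limit]\label{thm:converse}
Consider an assisted protocol with $\Pr\{\hat M\ne M\}\le\varepsilon$. Suppose that the law of $(M,T,Z)$ is within total variation distance $\delta$ of the law in which $M$ is uniform and independent of $(T,Z)$. If $\varepsilon+\delta<1$, then
\begin{equation}\label{eq:converse}
\ln|\cM|-\ln|\cK|\le-2n\ln(1-\eta)+2\ln\frac2{1-\varepsilon-\delta}.
\end{equation}
In particular, $L_W^{\leftrightarrow}(\eta)\le2P(\eta)$.
\end{theorem}

\begin{proof}
Let $C$ be the right side of \eqref{eq:guess}. For $\lambda>0$, consider the event $\pi(M|T,Z)\ge\lambda/|\cM|$. For each $(t,z)$, at most $|\cM|/\lambda$ messages satisfy this inequality. The event thus has probability at most $1/\lambda$ under the ideal law, and at most $\delta+1/\lambda$ under the true law. By Theorem~\ref{thm:guess} and Markov's inequality, the probability that it fails while $M=\hat M$ is at most $\lambda C/|\cM|$. Hence
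\[
1-\varepsilon\le\delta+\frac1\lambda+\frac{\lambda C}{|\cM|}.
\]
Choosing $\lambda=\sqrt{|\cM|/C}$ gives \eqref{eq:converse}.
\end{proof}

\begin{remark}
The measurement in this attack depends on neither the protocol nor the transcript, and Eve stores only classical data. Theorem~\ref{thm:converse} therefore limits the net key rate under any restriction on her quantum memory. The net rate $\ln2+P(\eta)$, reported in Eq.~(14) of the arXiv version of \cite{LL15}, exceeds $2P(\eta)$ whenever $\eta<1/2$. For small $\eta$ it also exceeds the weaker bound $g(\xi)$.
\end{remark}

\begin{corollary}
\begin{enumerate}
\item Suppose that Eve heterodynes only a fraction $\kappa\in(0,1]$ of the lost light. Then \eqref{eq:converse} holds with $-\ln(1-\eta)$ replaced by $\ln(1+\xi/\kappa)$.
\item Consider the thermal-loss channel with environment photon number $N_B<\xi$, where Eve holds the full complementary output. Its two-way assisted weak locking capacity is at most $-2\ln[(1-\eta)(1+N_B)]$.
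\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, the unobserved loss can be placed at the input and treated as one of Alice's operations. What remains is a beam splitter of transmissivity $\eta/(\eta+\kappa(1-\eta))$.

In the second case, put $\eta'=\eta-(1-\eta)N_B>0$. The channel is a quantum-limited amplifier of gain $\eta/\eta'$ followed by pure loss of transmissivity $\eta'$ \cite{RMG}. Treat the amplifier as one of Alice's operations. By uniqueness of the isometric extension, Eve can extract the environment of the pure-loss stage. Now apply Theorem~\ref{thm:converse} with $1-\eta'=(1-\eta)(1+N_B)$.
\end{proof}

\begin{remark}[Sharpness of Theorem~\ref{thm:guess}]\label{rem:sharp}
For $\eta\le1/2$ and no key, the constant in \eqref{eq:guess} is optimal. Take $n=1$, and divide a large disc of measure $\Omega$ into cells of small measure $v$, with centers $y_m$. Alice chooses $m$ uniformly and sends $\tau_{1/\xi-1}(y_m/\sqrt\eta)$. Bob heterodynes and outputs his cell. As $v\to0$,
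\[
p(m,m,z)\sim\frac{v^2}{\Omega}\,\xi\,e^{-2\eta|z-y_m/\sqrt\xi|^2}.
\]
By the Cauchy--Schwarz inequality, the minimum over $\pi$ of the left side of \eqref{eq:guess} is
\[
\int\Bigl(\sum_m\sqrt{p(m,m,z)}\Bigr)^2d\mu(z).
\]
As $v\to0$ and then $\Omega\to\infty$, this tends to $\xi^2/\eta^2=(1-\eta)^{-2}$. Independent repetitions give the same conclusion for every $n$. In this example $M$ and $\hat M$ rarely agree, so it does not show that the rate $2P(\eta)$ is achievable.
\end{remark}

\section{Upper bound for coherent-state encodings}\label{sec:coh}

Call an assisted protocol a \emph{coherent-state protocol} if Alice sends only coherent states. Their amplitudes may depend on her message, the key, private randomness and the transcript so far. Bob's operations remain arbitrary. Let $L_{\mathrm{coh}}^{\leftarrow}$ and $L_{\mathrm{coh}}^{\leftrightarrow}$ be the corresponding weak locking capacities.

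\begin{theorem}\label{thm:coh}
$L_{\mathrm{coh}}^{\leftrightarrow}(\eta)\le\eta/(1-\eta)$.
\end{theorem}

\begin{proof}
Fix the key. Let $W$ be $\sqrt{1-\eta}$ times the vector of amplitudes that Alice sends. Each $A_{m,t}$ is a mixture of coherent states, with some positive measure $\lambda_{m,t}(dw)$ in this variable. The joint law of $(M,\hat M,T,W)$ is $\lambda_{m,t}(dw)\,q_{m',t}(w)$. Eve's outcome is $Z=W+G_1$, with $G_1$ independent of all these variables.

Put $\bar q_t(w)=\E\,q_t(w+G_1)$. Then
\begin{align*}
H(\hat M|TZ)&\le\E\ln\frac{q_T(Z)}{q_{\hat M,T}(Z)}\\
&\le\xi n+\E\ln\frac{\bar q_T(W)}{q_{\hat M,T}(W)}\\
&\le\xi n+H(\hat M|M)+\ln\sum_{m,t}\int\bar q_t(w)\,\lambda_{m,t}(dw)\\
&=\xi n+H(\hat M|M).
\end{align*}
The first inequality holds because $q_{m',t}(z)/q_t(z)$ is a probability distribution in $m'$. The second uses \eqref{eq:sub} for the denominator and Jensen's inequality for the numerator. The third is Jensen's inequality applied to $p(\hat M|M)\,\bar q_T(W)/q_{\hat M,T}(W)$. The equality is \eqref{eq:norm} for the pure-loss channel followed by additive Gaussian noise of variance $\xi$.

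Averaging over the key gives
\[
H(M|TZ)\le\xi n+H(\hat M|M)+H(M|\hat M)+\ln|\cK| .
\]
Fano's inequality and continuity of conditional entropy give the result.
\end{proof}

\section{A locking protocol that beats the repeaterless bound}\label{sec:lower}

The physical part of the protocol is standard reverse reconciliation \cite{Grosshans,Weedbrook,RCI}. The difficulty is that Eve may choose her measurement after hearing Bob's message, and in locking problems a short announcement can reveal a great deal. We show that a random hash does not have this effect.

\begin{theorem}\label{thm:lower}
For $0<\eta<1$,
\[
L_W^{\leftarrow}(\eta)\ge\ell(\eta)\qquad\text{and}\qquad L_{\mathrm{coh}}^{\leftarrow}(\eta)\ge P(\eta).
\]
Every smaller rate is achieved with finite energy per mode and $O(\ln n)$ bits of secret key.
\end{theorem}

The proof uses two lemmas. The first is a form of the Lieb--Carlen inequality \cite{Lieb,Carlen}, which states that $\int\bra z\sigma\ket z^p\,d\mu(z)\le p^{-n}$ for every $n$-mode state $\sigma$ and every $p>1$.

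\begin{lemma}\label{lem:Lp}
For every $n$-mode state $\sigma$ and $p>1$,
\[
\int\bigl(\Tr\sigma\tau_\nu(x)\bigr)^p\,d\mu(x)\le\bigl(p(1+\nu)^{p-1}\bigr)^{-n}.
\]
\end{lemma}

\begin{proof}
Let $\sigma'$ be the image of $\sigma$ under pure loss of transmissivity $1/(1+\nu)$. Then
\[
\Tr\sigma\tau_\nu(x)=(1+\nu)^{-n}\bigl\langle x/\sqrt{1+\nu}\,\big|\sigma'\big|x/\sqrt{1+\nu}\bigr\rangle .
\]
This is immediate for coherent states, and it extends to all states by linearity and continuity. Now apply the Lieb--Carlen inequality to $\sigma'$.
\end{proof}

The second lemma transfers such a bound to the bins of a random hash, for all states at once. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:bin}
Let $\{M_u\}_{u\in\cU}$ be operators on $\C^d$ with $0\le M_u\le\Lambda I$. Suppose that, for some $1<p\le2$, every state $\sigma$ satisfies $\sum_u(\Tr\sigma M_u)^p\le\Gamma$. Let $F:\cU\to\{1,\dots,J\}$ be a uniformly random function, and let $\theta_0>0$. Assume that $d$, $|\cU|$, $J$ and $\Lambda/\theta_0$ are at most $e^{O(n)}$. Then, with probability $1-o(1)$, every state $\sigma$ and every $s$ satisfy
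\[
\sum_{\substack{u:\,F(u)=s\\ \Tr\sigma M_u>\theta_0}}\Tr\sigma M_u\le O(n^3)\Bigl(\frac{\Gamma\theta_0^{1-p}}J+\Lambda\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The source.} In the entangled protocol, Alice sends one mode of a two-mode squeezed vacuum with $N$ photons per mode and keeps the other mode, $C$. In the coherent-state protocol, she sends a coherent state with a circular Gaussian amplitude of variance $N$, and $C$ is her record of the amplitude. The state of $BE$ is the same in both cases.

Bob heterodynes and multiplies his outcome by $\sqrt{\eta(1-\eta)}\,N/(1+\eta N)$, obtaining $X$. Gaussian conditioning shows that Eve's state given $X=x$ is $\tau_\nu(x)$ and that $X$ has variance $S$, where
\[
\nu=\frac{(1-\eta)N}{1+\eta N},\qquad S=(1-\eta)N-\nu .
\]
In the entangled case $CE$ is pure given $X$, so $I(X;C)=g(N)-g(\nu)$. In the coherent-state case $I(X;C)=\ln(1+\eta N)$.

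The differential entropy of $X$ with respect to $\mu$ is $1+\ln S$. As $N\to\infty$ we have $\nu\to1/\xi$ and $1+\ln S-I(X;C)\to a$, where
\[
a=\begin{cases}g(1/\xi)+\ln(1-\eta)&\text{(entangled)},\\ 1-\ln\xi&\text{(coherent)}.\end{cases}
\]
Put $b=g(1/\xi)$ and $c=1+\ln(1+1/\xi)$. In both cases $a<b$. For the coherent case this follows from $(1+x)\ln(1+1/x)>1$. Direct substitution shows that $c-a$ equals $\ell(\eta)$ in the first case and $P(\eta)$ in the second. We shall achieve every rate below $c-a$.

\emph{Parameters.} Fix $\gamma>0$ with $3\gamma\le b-a$. Then fix $p\in(1,2)$ with $\ln p/(p-1)>1-\gamma$. Choose $N$ large and $\beta>0$ small, so that
\begin{align}
1+\ln S-I(X;C)&<a+\gamma,\label{eq:p1}\\
g(\nu)-\beta\ln(1+1/\nu)&\ge b-\gamma,\label{eq:p2}\\
\ln(1+\nu)+\ln p/(p-1)&\ge c-2\gamma,\label{eq:p3}\\
\kappa:=g(S+\nu+\beta)-1-\ln S+\beta&<(p-1)\gamma.\label{eq:p4}
\end{align}
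The last condition can be met because $g(x)-1-\ln x\to0$ as $x\to\infty$.

Bob quantizes $X$ on a square grid whose cells have measure $v$. Call the result $U_1$. Under dyadic refinement, $H(U_1)+\ln v\to1+\ln S$ and $I(U_1;C)\to I(X;C)$. The second limit follows from data processing and lower semicontinuity. By \eqref{eq:p1} we can fix $v$ such that
\begin{equation}\label{eq:SW}
H(U_1)-I(U_1;C)<a+\gamma-\ln v .
\end{equation}

\emph{Reconciliation.} After $n$ uses Bob holds a string $U$ of cells. He announces $F(U)$, where $F$ is a public hash function with
\[
J=\lceil v^{-n}e^{n(a+\gamma)}\rceil
\]
values. For a uniformly random $F$, condition \eqref{eq:SW} lets Alice recover $U$ with expected error $o(1)$. This is compression with quantum side information \cite{DW}.

We recall why infinite dimensions cause no difficulty here. Write $H=H(U_1)$ and $I=I(U_1;C)$, and let $\epsilon>0$. A finite coarse-graining of $U_1$ and a finite-dimensional truncation of $C$ retain all but $\epsilon$ of the mutual information. The quantum Stein lemma \cite{HP} then gives tests $T_u$ on $C^n$ that accept the true $u$ with probability $1-o(1)$ and satisfy
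\[
\sum_u\Pr\{U=u\}\Tr T_u\rho_C^{\otimes n}\le e^{-n(I-2\epsilon)} .
\]
Discard the strings of probability below $e^{-n(H+\epsilon)}$, and use the square-root measurement within the announced bin. The Hayashi--Nagaoka inequality \cite{HN} bounds the expected error by $o(1)+4e^{n(H-I+3\epsilon)}/J$. This tends to zero for small $\epsilon$.

\emph{Truncating Eve's states.} Let $f(x)=S^{-n}e^{-|x|^2/S}$ be the density of Bob's $n$ outcomes. Eve's unnormalized state for the cell $u$ is $\omega_u=\int_uf(x)\tau_\nu(x)\,d\mu(x)$. We make three truncations.
\begin{enumerate}
\item Restrict $x$ to the shell $\mathcal S=\{x:\,1-\beta\le|x|^2/(nS)\le1+\beta\}$. On this shell $f\le f_*:=S^{-n}e^{-n(1-\beta)}$. The set $\cU$ of cells that meet $\mathcal S$ has size $e^{O(n)}$.
\item Replace $\tau_\nu(x)$ by $\tau'(x)=D(x)\,\tau_\nu(0)\mathbf 1\{\hat N\ge n(\nu-\beta)\}D(x)^\dagger$. Then $\tau'(x)\le\tau_\nu(x)$, and $\|\tau'(x)\|\le e^{-n(b-\gamma)}$ by \eqref{eq:p2}.
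\item Compress by the projector $\Pi_E=\mathbf 1\{\hat N\le n(S+\nu+\beta)\}$. Its rank $d$ is at most $e^{ng(S+\nu+\beta)}$, so that $f_*d\le e^{n\kappa}$.
\end{enumerate}
Call the resulting operators $\omega'_u$. The law of large numbers and the gentle measurement lemma give $\sum_u\|\omega_u-\omega_u'\|_1=o(1)$. Moreover,
\[
\omega'_u\le f_*M_u,\qquad\text{where}\quad M_u=\Pi_E\int_{u\cap\mathcal S}\tau'(x)\,d\mu(x)\,\Pi_E .
\]
Set
\[
\Lambda=v^ne^{-n(b-\gamma)},\qquad\theta_0=v^ne^{-n(c-3\gamma)} .
\]
Then $M_u\le\Lambda I$, and $\Lambda\le2e^{-n\gamma}/J$ because $3\gamma\le b-a$. For any state $\sigma$ on the range of $\Pi_E$, H\"older's inequality on each cell, Lemma~\ref{lem:Lp} and \eqref{eq:p3} give
\[
\sum_u(\Tr\sigma M_u)^p\le v^{n(p-1)}\bigl(p(1+\nu)^{p-1}\bigr)^{-n}\le\bigl(e^{-n\gamma}\theta_0\bigr)^{p-1}.
\]
By Lemma~\ref{lem:bin}, we can therefore fix a hash $F$ for which Alice's error is $o(1)$ and
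\begin{equation}\label{eq:heavy}
\sum_{\substack{u\in\cU:\,F(u)=s\\ \Tr\sigma M_u>\theta_0}}\Tr\sigma M_u\le\frac{O(n^3)\,e^{-n(p-1)\gamma}}J\qquad\text{for all }\sigma\text{ and }s.
\end{equation}

\emph{Eve's uncertainty.} On hearing $s=F(U)$, Eve applies an arbitrary POVM $\{\Theta^s_y\}_y$. Write $\Pi_E\Theta_y^s\Pi_E=d_{s,y}\sigma_{s,y}$, where $\sigma_{s,y}$ is a state. Then $\sum_yd_{s,y}=d$ for each $s$.

Replacing $\omega_u$ by $\omega'_u$ changes the joint law of $(u,s,y)$ by $o(1)$ in $1$-norm. After this replacement, the weight of a triple with $F(u)=s$ is at most $f_*d_{s,y}\Tr\sigma_{s,y}M_u$. Now delete the triples for which $\Tr\sigma_{s,y}M_u>\theta_0$. By \eqref{eq:heavy} and \eqref{eq:p4}, their total weight is at most
\[
f_*d\cdot O(n^3)\,e^{-n(p-1)\gamma}=o(1).
\]
The remaining weights $p'(u,s,y)$ satisfy
\[
\sum_{s,y}\max_up'(u,s,y)\le f_*\,d\,J\theta_0\le2e^{-n(c-a-5\gamma)} .
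\]

Choose $R<R'<c-a-5\gamma$. For each $(s,y)$, at most $e^{nR'}$ strings $u$ have true conditional probability above $e^{-nR'}$. By the last display, these strings have total probability $o(1)$. Thus, on average over $(s,y)$, the conditional law of $U$ is within $o(1)$ of a distribution on $\cU$ with min-entropy at least $nR'-\ln2$. All these estimates are uniform in Eve's measurement.

\emph{Extraction and encryption.} Since $\ln|\cU|=O(n)$, there is a seeded extractor with seed length $O(\ln n)$ that maps every such distribution to within $1/n$ of uniform on $\lceil nR/\ln2\rceil$ bits \cite[Ch.~6]{Vadhan}. Alice and Bob use their secret key as the seed, as in \cite{Winter}. Let $W$ be Bob's output. Eve's measurement cannot depend on the seed, so $W$ is within $o(1)$ of being uniform and independent of $(s,y)$.

Alice adds her version of $W$ to the message $M$, bit by bit, and announces the sum. Up to an event of probability $o(1)$, she announces $M\oplus W$, from which Bob recovers $M$. Since $M$ is uniform, $M\oplus W$ is independent of $(U,K,E^n)$. A measurement that depends on this ciphertext is therefore just a randomized choice among the measurements already considered. It follows that $M$ is within $o(1)$ of being independent of Eve's outcome.

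Finally, the forward announcement can be replaced by a transmission over the channel itself. With sufficiently bright coherent states, this takes an arbitrarily small fraction of additional modes and has vanishing error. It gives Eve nothing beyond the ciphertext. Only feedback is then needed, and letting $\gamma\to0$ completes the proof.
\end{proof}

\begin{corollary}
The bounds \eqref{eq:main} hold for all $0<\eta<1$, and
\[
\ell(\eta)\le L_W^{\leftarrow}(\eta)\le L_W^{\leftrightarrow}(\eta)\le(2\ln2)\,\ell(\eta)<1.39\,\ell(\eta).
\]
As $\eta\to0$, both $L_{\mathrm{coh}}^{\leftarrow}$ and $L_{\mathrm{coh}}^{\leftrightarrow}$ equal $\eta+O(\eta^2)$.
\end{corollary}

\begin{proof}
The series \eqref{eq:ell} shows that $\ell>P$, so \eqref{eq:main} follows from Theorems~\ref{thm:converse} and~\ref{thm:lower}. The ratio $\ell/P$ is an average of the decreasing sequence $(k+2)/(k+1)$ with weights $\eta^k/k$, so it decreases with $\eta$. At $\eta=1/2$ it equals $1/\ln2$. Hence $2P\le(2\ln2)\ell$ for $\eta\le1/2$.

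For $\eta\ge1/2$ we have $\ell\ge1$, and
\[
g(\xi)-\ell(\eta)=\int_0^1\Bigl(\frac1{1+s\xi}+\frac1{1+s/\xi}\Bigr)ds-1\le\int_0^1\frac{2\,ds}{1+s}-1=2\ln2-1 .
\]
Proposition~\ref{prop:EF} then gives the same ratio. The last assertion follows from Theorems~\ref{thm:coh} and~\ref{thm:lower}.
\end{proof}

\section{Conclusion}

For a pure-loss link with public discussion, weakening composable secrecy to locking raises the capacity, but at most doubles it. The same ceiling holds if the eavesdropper has no quantum memory at all. The unbounded separations known for finite-dimensional channels therefore have no counterpart on this link. At high loss, coherent-state locking has the same leading rate as the best entanglement-based key distribution, and entangled locking gains at least a further fifty percent.

The main question left open is the exact constant as $\eta\to0$. We suspect that it is $3/2$. By Remark~\ref{rem:sharp}, a proof cannot come from improving the constant in Theorem~\ref{thm:guess}; it would have to use the fact that Alice and Bob almost always agree. It would also be useful to find energy-constrained versions of our bounds, and to treat protocols that send light in both directions. Finally, our achievability proof uses an unstructured hash function, and efficient codes that reach $\ell(\eta)$ remain to be found.

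\appendix
\section{Random binning against all measurements}\label{app}

We prove Lemma~\ref{lem:bin}. A net over all states would be too large for a union bound. Instead we cover the relevant level sets by a small family, using the matrix multiplicative weights argument from online learning of quantum states \cite{Aaronson}.

For a finite sequence $\mathbf u=(u_1,\dots,u_j)$ in $\cU$, put
\[
H_{\mathbf u}=\frac1\Lambda\sum_{i=1}^jM_{u_i},\qquad\sigma_{\mathbf u}=\frac{e^{H_{\mathbf u}}}{\Tr e^{H_{\mathbf u}}} .
\]
Fix $0<\theta\le\Lambda$ and a state $\sigma$. We claim that some sequence $\mathbf u$ of length at most $2\Lambda\ln d/\theta$ satisfies
\begin{equation}\label{eq:container}
\{u:\Tr\sigma M_u>\theta\}\subseteq\mathcal C_{\mathbf u,\theta}:=\{u:\Tr\sigma_{\mathbf u}M_u>\theta/4\}.
\end{equation}

Start from the empty sequence. Whenever \eqref{eq:container} fails, append an element $u$ that violates it. Each step increases $\Tr\sigma H_{\mathbf u}$ by more than $\theta/\Lambda$. By the Golden--Thompson inequality and the bound $e^x\le1+2x$ on $[0,1]$, each step multiplies $\Tr e^{H_{\mathbf u}}$ by at most
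\[
1+2\Tr\sigma_{\mathbf u}M_u/\Lambda\le e^{\theta/(2\Lambda)} .
\]
After $j$ steps, therefore,
\[
\frac{j\theta}\Lambda\le\Tr\sigma H_{\mathbf u}\le\ln\Tr e^{H_{\mathbf u}}\le\ln d+\frac{j\theta}{2\Lambda}.
\]
This proves the claim.

There are at most $(|\cU|+1)^{2\Lambda\ln d/\theta}=\exp(O(n^2)\Lambda/\theta)$ sequences of the stated length. The hypothesis of the lemma, applied to $\sigma_{\mathbf u}$, gives $|\mathcal C_{\mathbf u,\theta}|\le16\,\Gamma\theta^{-p}$. These sets do not depend on $F$.

A binomial variable with mean $m$ exceeds $2m+r$ with probability at most $e^{-r}$. Take $r=C_0n^2\Lambda/\theta$ with $C_0$ a sufficiently large constant. Apply a union bound over the sequences, the $J$ bins, and the $O(n)$ levels $\theta=2^i\theta_0\le\Lambda$ with $i\ge0$. Since $\Lambda/\theta\ge1$, with probability $1-o(1)$ all of them satisfy
\[
\bigl|\mathcal C_{\mathbf u,\theta}\cap F^{-1}(s)\bigr|\le\frac{32\,\Gamma\theta^{-p}}J+\frac{C_0n^2\Lambda}\theta .
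\]
On this event, take any $\sigma$ and $s$. By \eqref{eq:container}, the elements of bin $s$ with $\Tr\sigma M_u\in(\theta,2\theta]$ contribute at most
\[
\frac{64\,\Gamma\theta_0^{1-p}}J+2C_0n^2\Lambda
\]
to the sum in the lemma. Summing over the $O(n)$ levels completes the proof.\qed

\end{document}
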